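\documentclass[a4paper]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\define}{\coloneqq}
\newcommand{\comp}[1]{\overline{#1}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\blkdiag}{blkdiag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{alg}{Algorithm}

\title{Polynomial-Time Approximation Algorithms for Detecting
Tree-Coupled Structure in Symmetric Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study how to rewrite a given symmetric $n \times n$ matrix as a
  tree-coupled saddle-point system with small blocks, when neither the tree
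  nor the ordering of the unknowns is known. Suppose that the matrix is real,
  has spectral norm at most one, and lies within Frobenius distance
  $\varepsilon \leq 1/2$ of a Schur complement of such a system with blocks of
  size at most $l$. Our main result is a deterministic algorithm, polynomial
  in $n$ and $\log(1/\varepsilon)$ in exact arithmetic, which finds a system
  with blocks of size at most
  $l' = \mathcal{O}(l \log^2 n \log^2(1/\varepsilon))$ representing the matrix
  to within $\varepsilon\sqrt{n l'}$. For exact ranks over any field, we find
  in polynomially many operations a decomposition of width less than $9k^2$
  whenever the rank-width is at most $k$. This quadratic bound is optimal, up
  to a logarithmic factor, among algorithms that see only the ranks of
  polynomially many submatrices.
\end{abstract}

\section{Introduction}

Scenario trees, multiple shooting, and domain decomposition all lead to
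\emph{tree-coupled} saddle-point systems
\begin{equation}
  \label{eq:system}
  \begin{aligned}
    B_v x_v + \sum_{a \in \delta^+(v)} (C_a^+)^T y_a
            - \sum_{a \in \delta^-(v)} (C_a^-)^T y_a &= b_v
      && \text{for all vertices } v, \\
    C_a^+ x_u - C_a^- x_v - D_a y_a &= c_a
      && \text{for all arcs } a = (u,v),
  \end{aligned}
\end{equation}
posed on a directed tree. Here $\delta^+(v)$ and $\delta^-(v)$ are the arcs
leaving and entering $v$, and $B_v$ and $D_a$ are symmetric. Hansknecht,
Heinzelreiter, Pearson, and Potschka~\cite{HHPP} develop direct and iterative
solvers for~\eqref{eq:system}, assuming that the modeler supplies the tree.
They close by asking for methods that detect the structure in a given linear
system. That question is the subject of this paper.

If the structure is visible in the sparsity pattern, then detecting it is a
graph partitioning problem. Polynomial-time algorithms with logarithmic
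guarantees have long been known in this case~\cite{LR,BGHK,FHL}. Sparsity is
lost, however, once some unknowns of~\eqref{eq:system} are eliminated, as in
condensing. What survives is that the off-diagonal blocks associated with the
subtrees have low rank. For a \emph{given} tree this is hierarchically
semiseparable structure, for which fast solvers and sparse reformulations are
available~\cite{CGP,CDGLP}. The tree is normally taken from an underlying
geometry or from a clustering heuristic~\cite{YLRB,RCLGL}, with no guarantee
relative to the best tree.

The smallest bound on these ranks over all trees is the \emph{rank-width} of
Oum and Seymour~\cite{OS}, which is NP-hard to compute for
graphs~\cite{Oum}. Their algorithm finds a tree of width at most $3k+1$ when
the optimum is $k$, in time exponential in $k$. Later fixed-parameter
algorithms improve the width and the dependence on $n$~\cite{FK,KS,CKO}, but
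are not polynomial in $k$. The cut rank is a symmetric submodular function.
For general functions of this kind, the best ratio with which a sparsest cut
can be approximated from polynomially many evaluations is of order
$\sqrt{n/\log n}$~\cite{SF}. We know of no earlier polynomial-time algorithm
that guarantees a width polynomial in $k$ and $\log n$, for either exact or
numerical ranks.

In this paper we prove three results for symmetric matrices.
\begin{enumerate}
\item For exact ranks over any field, a tree of width less than $9k^2$ can be
  found in polynomial time if the rank-width is at most $k$
  (Theorem~\ref{thm:exact}). This includes the rank-width of graphs.
\item An algorithm that sees only the ranks of polynomially many submatrices
  cannot guarantee width $o(k^2/\log k)$ (Theorem~\ref{thm:lower}).
\item For real matrices of norm at most one and a tolerance
  $0 < \varepsilon \leq 1/2$, a tree of numerical width
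  $\mathcal{O}(k \log^2 n \log^2(1/\varepsilon))$ can be found in polynomial
  time if one of numerical width at most $k$ exists, where $k \geq 1$
  (Theorem~\ref{thm:main}). Both widths refer to the same tolerance. The tree
  yields an approximate reformulation of type~\eqref{eq:system}
  (Corollary~\ref{cor:main}).
\end{enumerate}
The first two results combine the splitting scheme of~\cite{OS} with ideas of
Svitkina and Fleischer~\cite{SF}. The third is the main contribution. It rests
on weighted graphs, built from resolvents of submatrices, whose cut weights
are at most twice the numerical ranks. The central step is to show that one
such graph accounts, up to logarithmic factors, for the average numerical rank
along any nested family of cuts. Graph partitioning techniques then apply to
dense matrices.

\subsection{Notation and Definitions}

Let $K$ be a symmetric matrix indexed by $V \define \{1,\ldots,n\}$, with
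$n \geq 2$. We write $K[I,J]$ for the submatrix with rows $I$ and columns $J$,
and set $\comp{X} \define V \setminus X$. For $\mu \in \Real^V$ we let
$\mu(X) \define \sum_{i \in X} \mu_i$. The identity matrix is $\Id$, the
singular values of a matrix are $\sigma_1 \geq \sigma_2 \geq \cdots$, and
$\log$ is the natural logarithm.

A \emph{representation} of $K$ is a system~\eqref{eq:system} with $n$
distinguished unknowns, such that the principal submatrix belonging to the
other unknowns is invertible and its Schur complement is $K$. There may be no
other unknowns, in which case $K$ is a permutation of~\eqref{eq:system}. The
\emph{size} of a representation is the largest dimension of any $x_v$ or
$y_a$. Blocks of dimension zero are allowed.

A \emph{cluster tree} is a rooted tree with leaf set $V$ in which every inner
vertex has two children. The set $X_v$ of leaves below a vertex $v$ is its
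\emph{cluster}. We define the exact and numerical \emph{cut ranks} by
\begin{equation*}
  r_0(X) \define \rank K[X,\comp{X}], \qquad
  r_\varepsilon(X) \define \sum_j
  \min\Bigl\{1, \frac{\sigma_j(K[X,\comp{X}])^2}{\varepsilon^2}\Bigr\}
  \quad (\varepsilon > 0).
\end{equation*}
Thus $r_\varepsilon$ counts the singular values above $\varepsilon$ and
charges the others by their squared relative size. The
\emph{$\varepsilon$-width} of a cluster tree is $\max_v r_\varepsilon(X_v)$,
and $w_\varepsilon(K)$ is its minimum over all cluster trees. In particular,
$w_0(K)$ is the rank-width.

\subsection{Assumptions}

Theorem~\ref{thm:exact} holds over any field. All other results on matrices
are over $\Real$, and Section~\ref{sec:tolerance} uses the following
normalization.
\begin{ass}
  \label{ass:norm}
  $K$ is real and symmetric, $\|K\|_2 \leq 1$, and
  $0 < \varepsilon \leq 1/2$.
\end{ass}
Under this assumption we abbreviate
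\begin{equation*}
  L \define \log(1+\varepsilon^{-2}) \geq \log 5,
  \qquad \Lambda \define \log_2(2n).
\end{equation*}
We do not require $K$ to be sparse, definite, or invertible. Arithmetic is
exact, and comparisons, rounding to integers, square roots, and logarithms
count as single operations. Singular value decompositions are computed only in
Lemma~\ref{lem:build}.

\section{Tree-Coupled Representations}

We begin by showing that finding a small representation amounts to finding a
cluster tree of small width. Both lemmas adapt standard facts on hierarchical
matrices and tensors~\cite{CDGLP,Gras}. We prove them in the form needed here.

\begin{lem}
  \label{lem:necessary}
  If $K$ has a representation of size $l$, then $w_0(K) \leq l$.
\end{lem}
\begin{proof}
  Let $\mathcal{K}$ be the matrix of~\eqref{eq:system}, with the distinguished
  unknowns ordered first, and let
  $R \define \bigl(\begin{smallmatrix} \Id \\
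  -\mathcal{K}_{22}^{-1}\mathcal{K}_{21} \end{smallmatrix}\bigr)$. Then
  $\mathcal{K}R = \bigl(\begin{smallmatrix} K \\ 0 \end{smallmatrix}\bigr)$.
  If $\chi = \blkdiag(\chi_1,\chi_2)$ is the coordinate projector onto a set
  $Z$ of unknowns, it follows that
  \begin{equation*}
    R^T(\chi\mathcal{K} - \mathcal{K}\chi)R = \chi_1 K - K\chi_1 .
  \end{equation*}
  The rank of each commutator is twice the corresponding cut rank. Hence
  $r_0(Z \cap V)$ is at most the cut rank of $Z$ in $\mathcal{K}$.

  The blocks $x_v$ and $y_a$ are the nodes of a rooted tree, and $\mathcal{K}$
  couples distinct nodes only if they are adjacent. Call the individual
  unknowns of a node and the subtrees of its children the \emph{items} of that
  node. If $Z$ is a union of items of one node, then every non-zero entry in
  the off-diagonal block of $Z$ lies in a row or column of that node. The
  block has at most $l$ such rows and columns in total, so its rank is at most
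  $l$. Now join the items of each node by an arbitrary binary tree. Restricting
  the resulting tree to the leaves in $V$ gives a cluster tree of $0$-width at
  most $l$.
\end{proof}

\begin{lem}
  \label{lem:build}
  Let $\varepsilon \geq 0$ and $w \geq 1$. From a cluster tree of
  $\varepsilon$-width at most $w$ one can compute a representation of size at
  most $2w$ of a symmetric matrix $\widetilde{K}$ with
  $\|K-\widetilde{K}\|_F \leq \varepsilon\sqrt{2nw}$. This takes at most $n$
  singular value decompositions and $\mathcal{O}(n^4)$ further operations.
\end{lem}
\begin{proof}
  For a leaf $v$ let $U_v = W_v \define (1)$. For an inner vertex $v$ other
  than the root, with children $u$ and $u'$, let
  $\widehat{U}_v \define \blkdiag(U_u,U_{u'})$. Let $W_v$ consist of the left
  singular vectors of $\widehat{U}_v^T K[X_v,\comp{X_v}]$ with singular values
  above $\varepsilon$, and set $U_v \define \widehat{U}_v W_v$. We write
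  $\Pi_v \define U_vU_v^T$ and
  $E_v \define \widehat{U}_v\widehat{U}_v^T - \Pi_v$. Multiplication by
  $\widehat{U}_v^T$ does not increase singular values. Therefore $U_v$ has at
  most $w$ columns and $\|E_vK[X_v,\comp{X_v}]\|_F^2 \leq \varepsilon^2 w$.

  Let $\widetilde{K}$ have the diagonal of $K$, and set
  $\widetilde{K}[X_u,X_{u'}] \define \Pi_u K[X_u,X_{u'}]\Pi_{u'}$ for every
  non-root vertex $u$ with sibling $u'$. The projector $\Id - \Pi_u$ is the
  orthogonal sum of the $E_v$ over the inner vertices $v$ in the subtree of
  $u$. For fixed $v$, the sets $X_{u'}$ with $v$ in the subtree of $u$
  partition $\comp{X_v}$. Hence
  \begin{equation*}
    \|K-\widetilde{K}\|_F^2
    \leq 2\sum_u \|(\Id-\Pi_u)K[X_u,X_{u'}]\|_F^2
    = 2\sum_v \|E_vK[X_v,\comp{X_v}]\|_F^2 \leq 2nw\varepsilon^2 .
  \end{equation*}

  We pose~\eqref{eq:system} on the cluster tree. The leaf $i$ carries the
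  distinguished unknown $z_i$ and the matrix $(K_{ii})$. An inner vertex $v$
  with children $u,u'$ carries
  \begin{equation*}
    x_v = \begin{pmatrix} s_u \\ s_{u'} \end{pmatrix}, \qquad
    B_v = \begin{pmatrix} 0 & S_v \\ S_v^T & 0 \end{pmatrix}, \qquad
    S_v \define U_u^T K[X_u,X_{u'}]U_{u'} .
  \end{equation*}
  The arc $a = (v,u)$ imposes $s_u - W_u^Tx_u = 0$, with $D_a = 0$. In the
  variables $s_u$ these constraints form a square unit triangular system, so
  the principal submatrix belonging to the $s_u$ and the multipliers is
  invertible. The constraints force $s_u = U_u^T z_{X_u}$, and then
  $\sum_v x_v^TB_vx_v = z^T\widetilde{K}z$. Thus the Schur complement is
  $\widetilde{K}$.
\end{proof}

The system so obtained is invertible if and only if $\widetilde{K}$ is. It
need not satisfy the invertibility and definiteness assumptions on subsystems
made in~\cite{HHPP}, but orthogonal elimination along the tree, as
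in~\cite{CGP}, does not require them.

\section{Recursive Splitting}
\label{sec:splitting}

\subsection{Linking Functions}

We call a real function $F$ on pairs of subsets of $V$ a \emph{linking
function with bound $\lambda$} if it is non-decreasing in both arguments,
satisfies $F(I,J) = F(J,I)$, $F(\emptyset,J) = 0$, and
$F(\{i\},V) \leq \lambda$, and obeys
\begin{equation}
  \label{eq:linking}
  F(I,J) + F(I',J') \geq F(I \cup I', J \cap J') + F(I \cap I', J \cup J').
\end{equation}
Over any field, $F_0(I,J) \define \rank K[I,J]$ is a linking function with
bound one~\cite{Sch79,OS}. For numerical ranks we use
\begin{equation*}
  F_\varepsilon(I,J) \define
  \log\det\bigl(\Id + \varepsilon^{-2}K[I,J]K[I,J]^T\bigr).
\end{equation*}
This is a Gaussian entropy, and the submodularity of such entropies is well
known (see, e.g.,~\cite{AGS}).

\begin{lem}
  \label{lem:logdet}
  Under Assumption~\ref{ass:norm}, $F_\varepsilon$ is a linking function with
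  bound $L$, and $r_\varepsilon(X) \leq F_\varepsilon(X,\comp{X})/\log 2$.
\end{lem}
\begin{proof}
  With $T \define K/\varepsilon$, the matrix
  $\bigl(\begin{smallmatrix} \Id+T^2 & T \\ T & \Id \end{smallmatrix}\bigr)$
  is positive definite. Consider its principal minor with indices $I$ in the
  first block and $\comp{J}$ in the second. Taking a Schur complement shows
  that this minor is $\exp F_\varepsilon(I,J)$. So~\eqref{eq:linking} is
  Koteljanskii's inequality~\cite[Sec.~7.8]{HJ}, which states that the
  logarithm of a principal minor of a positive definite matrix is a submodular
  function of its index set. The other properties follow from
  $F_\varepsilon(I,J) = \sum_j \log(1+\sigma_j(T[I,J])^2)$, since singular
  values do not increase on passing to a submatrix and
  $\min\{1,s\} \leq \log(1+s)/\log 2$ for $s \geq 0$.
\end{proof}

We need two consequences of~\eqref{eq:linking}. First, the \emph{cut function}
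$f(X) \define F(X,\comp{X})$ is symmetric and submodular. Second, let
$I' \subseteq I$, $J' \subseteq J$, and $j \notin J$. Applying
\eqref{eq:linking} to $(I,J' \cup \{j\})$ and $(I',J)$ gives
\begin{equation}
  \label{eq:gain}
  F(I',J \cup \{j\}) - F(I',J) \leq F(I,J' \cup \{j\}) - F(I,J').
\end{equation}
Thus the gain from adding a column increases with the set of rows and
decreases with the set of columns. The same holds with rows and columns
exchanged.

\subsection{Structure of Algorithm}

The following is the scheme of Oum and Seymour~\cite{OS}, written for
real-valued functions. Given $X \subseteq V$, we define its \emph{boundary
weights} by $\mu_i \define 0$ for $i \in X$ and
\begin{equation*}
  \mu_i \define F(\{j \in \comp{X} : j \leq i\},X)
              - F(\{j \in \comp{X} : j < i\},X)
  \quad \text{for } i \in \comp{X}.
\end{equation*}
By~\eqref{eq:gain} and telescoping,
\begin{equation}
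  \label{eq:weights}
  0 \leq \mu_i \leq \lambda, \qquad \mu(V) = f(X), \qquad
  \mu(Y) \leq F(Y,X) \quad \text{for all } Y \subseteq \comp{X}.
\end{equation}
A set $Z \subseteq V$ is \emph{$\mu$-sparse} if
$f(Z) < \min\{\mu(Z),\mu(\comp{Z})\}$.

\begin{alg}[Splitting with threshold $\theta > 0$]
  \label{alg:split}
  Starting from $V$, give each cluster $X$ with $|X| \geq 2$ two children as
  follows.
  \begin{enumerate}
  \item If $f(X) < \theta$, use $\{i\}$ and $X \setminus \{i\}$ for any
    $i \in X$.
  \item Otherwise, compute the boundary weights $\mu$ of $X$ and search for a
    $\mu$-sparse set $Z$. If one is found, use $X \cap Z$ and
    $X \setminus Z$. If not, stop and report failure.
  \end{enumerate}
\end{alg}

\begin{lem}
  \label{lem:split}
  Algorithm~\ref{alg:split} performs fewer than $n$ searches. If none fails,
  it returns a cluster tree with $f(X) < \theta + \lambda$ for all clusters
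  $X$.
\end{lem}
\begin{proof}
  We have $f(V) = 0$. In step~1, $f(\{i\}) \leq \lambda$ and
  $f(X \setminus \{i\}) = f(\comp{X} \cup \{i\}) < \theta + \lambda$. In
  step~2, let $Y \define \comp{X \cup Z}$. By~\eqref{eq:weights},
  \begin{equation*}
    f(X \cup Z) = F(Y,X \cup Z) \geq F(Y,X) \geq \mu(Y) = \mu(\comp{Z}) > f(Z).
  \end{equation*}
  Submodularity gives $f(X \cap Z) \leq f(X) + f(Z) - f(X \cup Z) < f(X)$. The
  same argument for $\comp{Z}$ gives $f(X \setminus Z) < f(X)$. In particular,
  neither child equals $X$, so both are non-empty. The claims follow by
  induction.
\end{proof}

It remains to specify the search. Its analysis uses only one cluster of an
optimal tree.

\begin{lem}
  \label{lem:balanced}
  If $\mu(V) > 0$ and $0 \leq \mu_i \leq \frac23\mu(V)$ for all $i$, then
  every cluster tree has a cluster $Z$ with
  $\frac13\mu(V) \leq \mu(Z) \leq \frac23\mu(V)$.
\end{lem}
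\begin{proof}
  Descend from the root, always to a child of largest weight, and stop at the
  first cluster of weight at most $\frac23\mu(V)$.
\end{proof}

\section{Exact Detection}

\subsection{A Quadratic Bound}

In~\cite{OS} the search runs through all bipartitions of the support of $\mu$,
which causes the exponential running time. With a larger threshold, the rows
of a Hadamard matrix suffice. They replace the random signs used for sparsest
cuts in~\cite{SF}.

\begin{thm}
  \label{thm:exact}
  There is a deterministic algorithm which, given a symmetric matrix $K$ over
  a field and an integer $k \geq 1$, either returns a cluster tree of
  $0$-width less than $9k^2$ or correctly reports that $w_0(K) > k$. It
  accesses $K$ only through ranks of submatrices, and its number of operations
  is bounded by a polynomial in $n$ that does not depend on $k$.
\end{thm}
\begin{proof}
  We may assume $k \leq n$. Let $h$ be the power of two with
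  $9k^2/2 \leq h < 9k^2$, and run Algorithm~\ref{alg:split} with $F = F_0$ and
  $\theta = h$. If no search fails, the width is at most $h$ by
  Lemma~\ref{lem:split} and integrality.

  In a search, $\mu$ is a $0$--$1$ vector with $\mu(V) \geq h$, so that
  $h \leq n$. Choose a set $W$ of $h$ indices in its support. Let
  $s^0,\ldots,s^{h-1} \in \{\pm1\}^W$ be the mutually orthogonal rows of the
  Sylvester--Hadamard matrix, with $s^0$ the all-ones row, and extend them by
  zero to $V$. For each $q \geq 1$ we minimize the submodular function
  $Z \mapsto f(Z) - s^q(Z)$, which takes polynomially many evaluations and
  operations~\cite{Sch00}. Since $s^q(V) = 0$, any $Z$ with a negative value
  satisfies
  \begin{equation*}
    f(Z) < s^q(Z) = -s^q(\comp{Z}) \leq \min\{\mu(Z),\mu(\comp{Z})\},
  \end{equation*}
  and so is $\mu$-sparse.

  Suppose that $w_0(K) \leq k$. Lemma~\ref{lem:balanced} gives a set $Z^*$
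  with $f(Z^*) \leq k$ and $t \define |W \cap Z^*| \in [h/3,2h/3]$. By
  Parseval's identity,
  \begin{equation*}
    \sum_{q=1}^{h-1} s^q(Z^*)^2 = ht - t^2 \geq \frac{2h^2}{9}.
  \end{equation*}
  Hence $s^q(Z^*)^2 > 2h/9 \geq k^2$ for some $q \geq 1$. For this $q$, either
  $Z^*$ or its complement has a negative value, and the search succeeds.
\end{proof}

Trying $k = 1,2,\ldots$ and applying Lemmas~\ref{lem:necessary}
and~\ref{lem:build}, we find an exact representation of size less than $18l^2$
of any real matrix that has one of size $l$.

\subsection{Limits of Rank Information}

The exponent two cannot be improved using ranks alone. The proof follows the
indistinguishability argument of~\cite{SF}, but hides an entire ordering
rather than a single cut, and realizes it by a matrix.

\begin{thm}
  \label{thm:lower}
  Consider a randomized algorithm that asks for the ranks of at most $q$
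  submatrices of $K$, has no other access to $K$, and returns a cluster tree.
  Let $k \define \lceil \sqrt{2n\log(4n(q+1))} \rceil$. There is a real
  symmetric $K$ with $w_0(K) \leq k$ for which the returned tree has $0$-width
  at least $n/3$ with probability at least $1/2$.
\end{thm}
\begin{proof}
  Write $[t] \define \{1,\ldots,t\}$. A symmetric matrix satisfies
  $r_0([t]) \leq k$ for all $t$ if and only if
  \begin{equation}
    \label{eq:generators}
    K_{ij} = u_i^T W_{i+1} \cdots W_{j-1} v_j \quad \text{for all } i < j,
  \end{equation}
  with $u_i,v_i \in \Real^k$ and $W_i \in \Real^{k \times k}$. Sufficiency is
  clear. For necessity, choose $U_t \in \Real^{t \times k}$ with the same range
  as $K[[t],\comp{[t]}]$. Then
  $U_t = \bigl(\begin{smallmatrix} U_{t-1}W_t \\ u_t^T
  \end{smallmatrix}\bigr)$ and $K[[j-1],\{j\}] = U_{j-1}v_j$ for suitable
  $W_t$, $u_t$, and $v_j$. All matrices of this form have $w_0(K) \leq k$.

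  Call a pair $(I,J)$ with $|I| = |J|$ \emph{even} if $|I \cap [t]|$ and
  $|J \cap [t]|$ differ by at most $k$ for all $t$. For such a pair, match the
  elements of $I \setminus J$ with those of $J \setminus I$ in increasing
  order. Form the symmetric $0$--$1$ matrix with ones at the matched pairs and
  at the diagonal positions in $I \cap J$. At most $k$ matched pairs cross any
  $[t]$, so this matrix has the form~\eqref{eq:generators}. Its $[I,J]$
  submatrix is a permutation matrix. Hence $\det K[I,J]$ is a non-zero
  polynomial in the diagonal entries and the parameters
  of~\eqref{eq:generators}. We can therefore fix one matrix $K^0$ of that form
  with $K^0[I,J]$ invertible for all even pairs. Let $K$ arise from $K^0$ by a
  uniformly random symmetric permutation.

  Fix the random choices of the algorithm, and consider the run in which every
  query $(I,J)$ is answered by $\min\{|I|,|J|\}$. The returned tree has a
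  cluster $X$ with $n/3 \leq |X| \leq 2n/3$. Regard $(X,\comp{X})$ as one more
  query, and shrink the larger set of each query so that $|I| = |J|$. Under
  the permutation, $|I \cap [t]| - |J \cap [t]|$ becomes a sum of $t$ samples
  without replacement from numbers in $[-1,1]$ with mean zero. By Hoeffding's
  inequality~\cite{Hoe}, its modulus exceeds $k$ with probability at most
  $2\exp(-k^2/(2n))$. Thus all $q+1$ queries are even with probability at
  least $1/2$. In that event all answers were correct and $r_0(X) \geq n/3$.
  Averaging over the random choices of the algorithm gives a permutation with
  the stated property.
\end{proof}

If $q$ is polynomial in $n$, the width $n/3$ is of order $k^2/\log k$.

\section{Detection with a Tolerance}
\label{sec:tolerance}

We now use the entries of $K$ to obtain a bound that is linear in $k$.
Throughout this section Assumption~\ref{ass:norm} holds, $F = F_\varepsilon$,
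and $f$ is its cut function. A \emph{weighted graph} is a non-negative vector
indexed by the unordered pairs of distinct elements of $V$. We write $\xi^Z$
for the indicator vector of the pairs separated by $Z$, so that
$\langle H,\xi^Z \rangle$ is the weight of the cut $Z$ in the graph $H$.

\subsection{Graphs from Resolvents}

\begin{lem}
  \label{lem:graph}
  For disjoint $I,J \subseteq V$ one can compute, in $\mathcal{O}(n^3L)$
  operations, a weighted graph $H$ whose edges all join $I$ to $J$ and which
  satisfies
  \begin{equation*}
    \frac{F(I,J)}{14L^2} \leq \|H\|_1 \leq \frac{n}{8},
    \qquad
    \langle H,\xi^Z \rangle \leq 2r_\varepsilon(Z)
    \quad \text{for all } Z \subseteq V .
  \end{equation*}
\end{lem}
\begin{proof}
  Let $N \define K[I,J]/\varepsilon$. For $\tau = 2^{-q}$ with
  $q = 0,\ldots,\lceil \log_2(1/\varepsilon) \rceil$, set
  \begin{equation*}
    M_\tau \define \tau N(\Id + \tau^2N^TN)^{-1}.
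  \end{equation*}
  There are at most $2L$ values of $\tau$. Choose one that maximizes
  $\|M_\tau\|_F$, and let $H_{ij} \define (M_\tau)_{ij}^2$ for $i \in I$ and
  $j \in J$.

  A singular value $\sigma \leq 1/\varepsilon$ of $N$ contributes
  $\tau^2\sigma^2/(1+\tau^2\sigma^2)^2 \leq 1/4$ to $\|M_\tau\|_F^2$. There
  are at most $n/2$ singular values, so $\|H\|_1 \leq n/8$. If
  $\sigma \leq 1$, its contribution for $\tau = 1$ is at least $\sigma^2/4$.
  If $\sigma > 1$, then $\tau\sigma \in (1/2,1]$ for some $\tau$, and that
  contribution is at least $4/25$. In both cases we obtain at least
  $\log(1+\sigma^2)/(7L)$. Hence $\sum_\tau \|M_\tau\|_F^2 \geq F(I,J)/(7L)$,
  which gives the lower bound on $\|H\|_1$.

  To bound the cuts, consider the following matrices indexed by $I \cup J$:
  \begin{equation*}
    A \define \tau\begin{pmatrix} 0 & N \\ N^T & 0 \end{pmatrix}, \qquad
    G \define (A - \mathrm{i}\Id)^{-1}, \qquad
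    \operatorname{Re} G =
    \begin{pmatrix} 0 & M_\tau \\ M_\tau^T & 0 \end{pmatrix}.
  \end{equation*}
  Let $\chi$ be the coordinate projector onto $Z \cap (I \cup J)$. Since
  $\|G\|_2 \leq 1$, and $\chi G - G\chi$ consists of the two off-diagonal
  blocks of $G$ up to sign, this commutator has norm at most one. It also
  equals $G(A\chi - \chi A)G$. Therefore
  \begin{equation*}
    2\langle H,\xi^Z \rangle \leq \|\chi G - G\chi\|_F^2
    \leq \sum_j \min\{1,\sigma_j(A\chi - \chi A)^2\}.
  \end{equation*}
  The non-zero singular values of $A\chi - \chi A$ are those of
  $\tau N[I \cap Z, J \setminus Z]$ and $\tau N[I \setminus Z, J \cap Z]$,
  each taken twice. Up to transposition, both are submatrices of
  $\tau K[Z,\comp{Z}]/\varepsilon$. As $\tau \leq 1$, the last sum is at most
  $4r_\varepsilon(Z)$.
\end{proof}

\subsection{Nested Cuts}

Applied to $(X,\comp{X})$, Lemma~\ref{lem:graph} accounts for the single cut
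$X$. For a nested family of cuts, adding the individual graphs could lose a
factor of order $n$ in the upper bound. We instead find one pair $(I,J)$ that
accounts for the whole family.

For an ordering of $V$, write $V_{\leq i}$, $V_{<i}$, $V_{\geq j}$, and
$V_{>j}$ for the initial and final segments. For $i < j$ let
\begin{equation*}
  \nu_{ij} \define F(V_{\leq i},V_{\geq j}) - F(V_{<i},V_{\geq j})
                 - F(V_{\leq i},V_{>j}) + F(V_{<i},V_{>j}).
\end{equation*}
For exact ranks these numbers mark the pivots of a rank profile~\cite{DPS}. By
\eqref{eq:linking}, \eqref{eq:gain}, and telescoping,
\begin{equation}
  \label{eq:profile}
  \nu_{ij} \geq 0, \qquad \sum_{j > i} \nu_{ij} \leq L, \qquad
  f(V_{\leq t}) = \sum_{i \leq t < j} \nu_{ij}.
\end{equation}
A set $\mathcal{S}$ of pairs $(i,j)$ with $i < j$ is a \emph{staircase} if
$(i,j) \in \mathcal{S}$ implies $(i',j') \in \mathcal{S}$ for all $i' \leq i$
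and $j' \geq j$.

\begin{lem}
  \label{lem:staircase}
  For every staircase $\mathcal{S}$ and all $I,J \subseteq V$,
  \begin{equation*}
    F(I,J) \geq \sum_{(i,j) \in \mathcal{S}}
    \nu_{ij}\,(\ind_{i \in I} + \ind_{j \in J} - 1).
  \end{equation*}
\end{lem}
\begin{proof}
  Define $\nu'_{ij}$ in the same way as $\nu_{ij}$, but with every row set
  intersected with $I$. Then $\nu'_{ij} = 0$ for $i \notin I$. We estimate the
  sum of $\nu'$ over $\mathcal{S}$ from below by rows and from above by
  columns.

  Row $i$ of $\mathcal{S}$ is a final segment $Q$. For $i \in I$, the sum of
  $\nu'$ over this row is $F(I \cap V_{\leq i},Q) - F(I \cap V_{<i},Q)$.
  By~\eqref{eq:gain} this is at least $F(V_{\leq i},Q) - F(V_{<i},Q)$, which
  is the sum of $\nu$ over the same row.

  Column $j$ of $\mathcal{S}$ is an initial segment $P$, and the sum of $\nu'$
  over this column is
  $c_j \define F(I \cap P,V_{\geq j}) - F(I \cap P,V_{>j})$. Again
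  by~\eqref{eq:gain},
  \begin{equation*}
    c_j \leq
    \begin{cases}
      F(P,V_{\geq j}) - F(P,V_{>j}) & \text{if } j \notin J, \\
      F(I,J \cap V_{\geq j}) - F(I,J \cap V_{>j}) & \text{if } j \in J.
    \end{cases}
  \end{equation*}
  The first bound is the sum of $\nu$ over column $j$ of $\mathcal{S}$. The
  second bounds add up to $F(I,J)$. Altogether,
  \begin{equation*}
    \sum_{(i,j) \in \mathcal{S}} \nu_{ij}\ind_{i \in I}
    \leq \sum_{(i,j) \in \mathcal{S}} \nu'_{ij}
    \leq \sum_{(i,j) \in \mathcal{S}} \nu_{ij}\ind_{j \notin J} + F(I,J).
    \qedhere
  \end{equation*}
\end{proof}

\begin{lem}
  \label{lem:nested}
  Let $\varphi \in [0,1]^V$ and $Z_t \define \{i : \varphi_i \leq t\}$. In
  $\mathcal{O}(n^4\Lambda)$ operations one can find $I,J \subseteq V$ and
  $s > 0$ such that $|\varphi_i - \varphi_j| \geq s$ for all $i \in I$ and
  $j \in J$, and
  \begin{equation*}
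    s\,F(I,J) \geq \frac{1}{48\Lambda}
    \Bigl( \int_0^1 f(Z_t)\,\mathrm{d}t - L \Bigr).
  \end{equation*}
\end{lem}
\begin{proof}
  Order $V$ so that $\varphi$ is non-decreasing, and let
  $\ell_{ij} \define \varphi_j - \varphi_i$ for $i < j$.
  By~\eqref{eq:profile}, the integral equals $\sum_{i<j} \nu_{ij}\ell_{ij}$,
  and the pairs with $\ell_{ij} < 1/n$ contribute at most $L$ to this sum.

  Set $\gamma \define 1/24$. Let $p$ be one of the at most $\Lambda$ powers of
  two in $[2/n,2]$, and let $u$ be uniformly distributed in $[0,p)$. With
  $\psi_i$ the fractional part of $(\varphi_i - u)/p$, define
  \begin{align*}
    I &\define \{ i : \tfrac12 + \gamma \leq \psi_i < 1 \}, \qquad
    J \define \{ j : \gamma \leq \psi_j < \tfrac12 \}, \\
    \mathcal{S} &\define \{ (i,j) :
      \varphi_i < c \leq \varphi_j - \gamma p
      \text{ for some } c \in u + p\mathbb{Z} \}.
  \end{align*}
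  The values of $\varphi$ on $I$ and on $J$ differ by at least $\gamma p$, and
  $\mathcal{S}$ is a staircase. Fix $i < j$, and write
  $\ell \define \ell_{ij}$,
  $\omega \define \ind_{i \in I} + \ind_{j \in J} - 1$, and
  $e_p \define \mathbb{E}[\ind_{(i,j) \in \mathcal{S}}\,\omega]$. We make two
  observations.
  \begin{enumerate}
  \item We always have $e_p \geq -2\gamma$. Indeed, suppose that $i \in I$ and
    $j \in J$, and let $c$ be the largest point of $u + p\mathbb{Z}$ not
    exceeding $\varphi_j$. The interval $[c,\varphi_j]$ contains no value of
    $\varphi$ on $I$, so $\varphi_i < c \leq \varphi_j - \gamma p$. Thus
    $\omega \leq 0$ whenever $(i,j) \notin \mathcal{S}$, and
    $e_p \geq \mathbb{E}\,\omega = -2\gamma$.
  \item If $p \geq 2\ell$, then $e_p = \max\{0,\ell - \gamma p\}/p$. This is
    the probability that $(i,j) \in \mathcal{S}$. In that event
    $c - p/2 + \gamma p \leq \varphi_i < c$ and
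    $c + \gamma p \leq \varphi_j < c + p/2$, so $\omega = 1$.
  \end{enumerate}
  If $\ell < 1/n$, all our periods satisfy $p \geq 2\ell$, and so
  $\sum_p p\,e_p \geq 0$. If $\ell \geq 1/n$, one period lies in
  $[2\ell,4\ell)$, and the periods below $2\ell$ add up to less than $4\ell$.
  Hence
  \begin{equation*}
    \sum_p p\,e_p \geq (\ell - 4\gamma\ell) - 8\gamma\ell = \frac{\ell}{2}.
  \end{equation*}
  Lemma~\ref{lem:staircase} and $\nu \geq 0$ now give
  \begin{equation*}
    \sum_p p\,\mathbb{E}\,F(I,J)
    \geq \frac12 \sum_{\ell_{ij} \geq 1/n} \nu_{ij}\ell_{ij}
    \geq \frac12 \Bigl( \int_0^1 f(Z_t)\,\mathrm{d}t - L \Bigr).
  \end{equation*}
  For each $p$, the pair $(I,J)$ changes at no more than $4n$ values of $u$.
  We enumerate these pairs, take one that maximizes $p\,F(I,J)$, and set
  $s \define \gamma p$.
\end{proof}

\subsection{Searching for a Sparse Set}

The search maintains lengths on the pairs of indices and derives nested cuts
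from the resulting distances. For this we use region growing in the style of
Leighton and Rao~\cite{LR}. Let $\Delta \define 1/(20\Lambda)$.

\begin{lem}
  \label{lem:regions}
  Let $d$ be a pseudometric on $V$ with values in $[0,1]$, and let $\pi$ be a
  probability vector with $\sum_{i,j} \pi_i\pi_j d(i,j) \geq 2/5$. In
  $\mathcal{O}(n^3)$ operations one can find $P,Q \subseteq V$ with
  $\pi(P),\pi(Q) \geq 1/10$ and $d(P,Q) \geq \Delta$.
\end{lem}
\begin{proof}
  Suppose first that a closed ball $P$ of radius $1/20$, with center $c$, has
  $\pi(P) \geq 1/10$. Let $Q \define \{i : d(c,i) > 1/10\}$. Then
  $d(P,Q) \geq 1/20$, and the triangle inequality gives
  $2/5 \leq 2(1/10 + \pi(Q))$, as required.

  Otherwise, start with $R = V$ and repeat the following while $\pi(R) > 0$.
  Let $c$ be a heaviest element of $R$, and let
  $R_q \define \{i \in R : d(c,i) \leq q\Delta\}$. Take the least integer
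  $q \geq 0$ with $\pi(R_{q+1}) \leq 2\pi(R_q)$, record $R_q$, and remove
  $R_{q+1}$ from $R$. Since $2^q\pi_c \leq \pi(R_q) \leq n\pi_c$, we have
  $q\Delta < 1/20$ and thus $\pi(R_q) < 1/10$. The recorded sets have total
  weight at least $1/2$ and mutual distances at least $\Delta$. Add them to
  $P$ until $\pi(P) \geq 1/10$, and let $Q$ be the union of the others.
\end{proof}

If none of the nested cuts is sparse, Lemmas~\ref{lem:graph}
and~\ref{lem:nested} produce a linear inequality that the current lengths
violate and the unknown optimal cut satisfies. Answering an unsuccessful cut
with a graph is familiar from the cut-matching game~\cite{KRV}. The update
below is the relaxation method for linear inequalities~\cite{Agm}.

\begin{alg}[Search for boundary weights $\mu$]
  \label{alg:search}
  Set $\pi \define \mu/\mu(V)$, $\eta \define 1/(25n)$, and $\xi \define 0$,
  where $\xi$ is indexed by the unordered pairs. Repeat the following steps
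  $160n^4$ times, and then report failure.
  \begin{enumerate}
  \item Compute the shortest-path distances $d$ in the complete graph with
    lengths $\xi$. Let $g \define \sum_{i,j} \pi_i\pi_j g^{ij}$, where $g^{ij}$
    is the indicator vector of the edges of a shortest simple path from $i$
    to $j$.
  \item If $\langle g,\xi \rangle < 2/5$, set $z \define g/\|g\|_2$ and go to
    step~5.
  \item Find $P$ and $Q$ by Lemma~\ref{lem:regions}, and set
    $\varphi_i \define \min\{1,d(i,P)/\Delta\}$. If
    $Z_t = \{i : \varphi_i \leq t\}$ has $f(Z_t) < \mu(V)/10$ for some
    $t \in [0,1)$, return $Z_t$.
  \item Find $I$, $J$, and $s$ by Lemma~\ref{lem:nested}, and then $H$ by
    Lemma~\ref{lem:graph}. Set $z \define -H/\|H\|_2$.
  \item Replace $\xi$ by $\xi + \eta z$, with every entry clipped to $[0,1]$.
  \end{enumerate}
\end{alg}

\begin{lem}
  \label{lem:search}
  Let $k \geq 1$, and let $\mu$ be boundary weights with
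  $\mu(V) \geq 10^6k\Lambda^2L^2$. Any set returned by
  Algorithm~\ref{alg:search} is $\mu$-sparse. If $w_\varepsilon(K) \leq k$,
  the algorithm returns a set.
\end{lem}
\begin{proof}
  Since $\mu_i \leq L$, the support of $\pi$ has at least two elements, and so
  $g \neq 0$. We have $d(i,j) \leq \xi_{ij} \leq 1$ and
  $\langle g,\xi \rangle = \sum_{i,j}\pi_i\pi_jd(i,j)$, so
  Lemma~\ref{lem:regions} applies in step~3. Every $Z_t$ with $t \in [0,1)$
  contains $P$ and is disjoint from $Q$. A returned set is therefore
  $\mu$-sparse.

  If step~4 is reached, then
  $\int_0^1 f(Z_t)\,\mathrm{d}t - L \geq \mu(V)/20$. Every edge $\{i,j\}$ of
  $H$ has $\xi_{ij} \geq d(i,j) \geq \Delta|\varphi_i - \varphi_j|
  \geq \Delta s$. Lemmas~\ref{lem:graph} and~\ref{lem:nested} thus yield
  \begin{equation}
    \label{eq:violated}
    \langle H,\xi \rangle \geq \Delta s\,\frac{F(I,J)}{14L^2}
    \geq \frac{\mu(V)}{20\Lambda \cdot 960\Lambda \cdot 14L^2} \geq 3k .
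  \end{equation}
  In particular, $H \neq 0$.

  Now suppose that $w_\varepsilon(K) \leq k$. By Lemma~\ref{lem:balanced}
  there is a set $Z^*$ with $r_\varepsilon(Z^*) \leq k$ and
  $1/3 \leq \pi(Z^*) \leq 2/3$. Let $\xi^* \define \xi^{Z^*}$. We claim that
  whenever step~5 is reached,
  \begin{equation}
    \label{eq:margin}
    \langle z,\xi^* - \xi \rangle \geq \eta .
  \end{equation}
  Suppose that $z$ comes from step~2. Every path from $Z^*$ to its complement
  contains a separated pair, so
  $\langle g,\xi^* \rangle \geq 2\pi(Z^*)(1-\pi(Z^*)) \geq 4/9$. Since
  $\|g\|_2 \leq \sqrt{n}$, the left-hand side of~\eqref{eq:margin} is at least
  $2/(45\sqrt{n}) \geq \eta$. Suppose instead that $z$ comes from step~4.
  Lemma~\ref{lem:graph} gives $\langle H,\xi^* \rangle \leq 2k$ and
  $\|H\|_2 \leq n/8$. By~\eqref{eq:violated}, the left-hand side is then at
  least $8k/n \geq \eta$.

  Clipping does not increase the distance to $\xi^*$. By~\eqref{eq:margin},
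  each execution of step~5 therefore reduces $\|\xi^* - \xi\|_2^2$ by at least
  $\eta^2$. This quantity is initially at most $n^2/4$, so step~5 is executed
  at most $n^2/(4\eta^2) < 160n^4$ times. Hence a set is returned.
\end{proof}

\subsection{Approximation Guarantee and Complexity}

\begin{thm}
  \label{thm:main}
  There is a deterministic algorithm which, given $K$ and $\varepsilon$
  satisfying Assumption~\ref{ass:norm} and a number $k \geq 1$, either returns
  a cluster tree of $\varepsilon$-width at most
  \begin{equation*}
    2 \cdot 10^6 \, k \, \log_2^2(2n) \, \log^2(1+\varepsilon^{-2})
  \end{equation*}
  or correctly reports that $w_\varepsilon(K) > k$. It uses
  $\mathcal{O}(n^9\log n + n^8\log(1/\varepsilon))$ operations in exact
  arithmetic, independently of $k$.
\end{thm}
\begin{proof}
  Run Algorithm~\ref{alg:split} with $F = F_\varepsilon$ and
  $\theta \define 10^6k\Lambda^2L^2$, using Algorithm~\ref{alg:search} for the
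  searches. Each search has $\mu(V) = f(X) \geq \theta$. By
  Lemma~\ref{lem:search}, a failure implies $w_\varepsilon(K) > k$. Otherwise,
  Lemmas~\ref{lem:logdet} and~\ref{lem:split} bound the $\varepsilon$-width by
  $(\theta + L)/\log 2 \leq 2\theta$. There are fewer than $n$ searches. Each
  has $\mathcal{O}(n^4)$ iterations of cost $\mathcal{O}(n^4\Lambda + n^3L)$.
\end{proof}

\begin{cor}
  \label{cor:main}
  Let Assumption~\ref{ass:norm} hold, and suppose that
  $\|K - K^*\|_F \leq \varepsilon$ for some matrix $K^*$ that has a
  representation of size $l$. From $K$ and $\varepsilon$ alone one can compute
  a representation of size at most $l'$ of a matrix $\widetilde{K}$, where
  \begin{equation*}
    l' = \mathcal{O}\bigl(l \log^2 n \log^2(1/\varepsilon)\bigr)
    \qquad \text{and} \qquad
    \|K - \widetilde{K}\|_F \leq \varepsilon\sqrt{n l'} .
  \end{equation*}
  This takes at most $n$ singular value decompositions and a number of further
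  operations polynomial in $n$ and $\log(1/\varepsilon)$.
\end{cor}
\begin{proof}
  By Lemma~\ref{lem:necessary}, some cluster tree has
  $\rank K^*[X,\comp{X}] \leq l$ for all its clusters $X$. For these clusters
  the Eckart--Young theorem gives
  $\sum_{j>l} \sigma_j(K[X,\comp{X}])^2 \leq \varepsilon^2$. Hence
  $w_\varepsilon(K) \leq l+1$. Apply Theorem~\ref{thm:main} with
  $k = 1,2,4,\ldots$ until a tree is returned, which happens for some
  $k \leq 2\min\{l+1,n\}$. Then apply Lemma~\ref{lem:build}, with $w$ the
  bound of Theorem~\ref{thm:main} and $l' \define 2w$.
\end{proof}

\section{Conclusion}

Tree-coupled structure can be found in a symmetric matrix in polynomial time,
with no geometry, sparsity pattern, or ordering supplied. For exact structure
the block size grows at most quadratically, which is nearly the best possible
when only ranks are used. For a normalized real matrix and a tolerance
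$\varepsilon$, it grows by a factor polylogarithmic in $n$ and
$1/\varepsilon$.

These are complexity results, and we report no computational experiments. The
constant in Theorem~\ref{thm:main} is large, and its operation count far
exceeds that of a dense factorization. Practical use would require a much
cheaper search and a rounding error analysis. It also remains open whether the
dependence of the approximation factor on $\varepsilon$ can be removed. By
Theorem~\ref{thm:lower}, any polynomial-time algorithm achieving a
polylogarithmic factor for exact ranks must use more than the ranks of
submatrices.

\begin{thebibliography}{99}

\bibitem{AGS} G.~Adesso, D.~Girolami, and A.~Serafini.
Measuring Gaussian quantum information and correlations using the R\'enyi
entropy of order 2. \emph{Phys. Rev. Lett.} 109, 2012.

\bibitem{Agm} S.~Agmon.
The relaxation method for linear inequalities. \emph{Canad. J. Math.} 6, 1954.

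\bibitem{BGHK} H.~L. Bodlaender, J.~R. Gilbert, H.~Hafsteinsson, and T.~Kloks.
Approximating treewidth, pathwidth, frontsize, and shortest elimination tree.
\emph{J. Algorithms} 18, 1995.

\bibitem{CDGLP} S.~Chandrasekaran, P.~Dewilde, M.~Gu, W.~Lyons, and T.~Pals.
A fast solver for HSS representations via sparse matrices.
\emph{SIAM J. Matrix Anal. Appl.} 29, 2006.

\bibitem{CGP} S.~Chandrasekaran, M.~Gu, and T.~Pals.
A fast ULV decomposition solver for hierarchically semiseparable
representations. \emph{SIAM J. Matrix Anal. Appl.} 28, 2006.

\bibitem{CKO} M.~Choi, T.~Korhonen, and S.~Oum.
Branch-width of represented matroids in matrix multiplication time.
arXiv:2605.14428, 2026.

\bibitem{DPS} J.-G. Dumas, C.~Pernet, and Z.~Sultan.
Fast computation of the rank profile matrix and the generalized Bruhat
decomposition. \emph{J. Symbolic Comput.} 83, 2017.

\bibitem{FHL} U.~Feige, M.~Hajiaghayi, and J.~R. Lee.
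Improved approximation algorithms for minimum weight vertex separators.
\emph{SIAM J. Comput.} 38, 2008.

\bibitem{FK} F.~V. Fomin and T.~Korhonen.
Fast FPT-approximation of branchwidth. In \emph{Proc. STOC}, 2022.

\bibitem{Gras} L.~Grasedyck.
Hierarchical singular value decomposition of tensors.
\emph{SIAM J. Matrix Anal. Appl.} 31, 2010.

\bibitem{HHPP} C.~Hansknecht, B.~Heinzelreiter, J.~W. Pearson, and A.~Potschka.
A framework for the solution of tree-coupled saddle-point systems.
arXiv preprint, October 2024.

\bibitem{Hoe} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}. 2nd ed., Cambridge University Press, 2013.

\bibitem{KRV} R.~Khandekar, S.~Rao, and U.~Vazirani.
Graph partitioning using single commodity flows. \emph{J. ACM} 56, 2009.

\bibitem{KS} T.~Korhonen and M.~Soko{\l}owski.
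Almost-linear time parameterized algorithm for rankwidth via fully dynamic
rankwidth. In \emph{Proc. STOC}, 2024.

\bibitem{LR} T.~Leighton and S.~Rao.
Multicommodity max-flow min-cut theorems and their use in designing
approximation algorithms. \emph{J. ACM} 46, 1999.

\bibitem{Oum} S.~Oum.
Approximating rank-width and clique-width quickly.
\emph{ACM Trans. Algorithms} 5, 2008.

\bibitem{OS} S.~Oum and P.~Seymour.
Approximating clique-width and branch-width.
\emph{J. Combin. Theory Ser. B} 96, 2006.

\bibitem{RCLGL} E.~Rebrova, G.~Ch\'avez, Y.~Liu, P.~Ghysels, and X.~S. Li.
A study of clustering techniques and hierarchical matrix formats for kernel
ridge regression. In \emph{Proc. IPDPS Workshops}, 2018.

\bibitem{Sch79} A.~Schrijver.
Matroids and linking systems. \emph{J. Combin. Theory Ser. B} 26, 1979.

\bibitem{Sch00} A.~Schrijver.
A combinatorial algorithm minimizing submodular functions in strongly
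polynomial time. \emph{J. Combin. Theory Ser. B} 80, 2000.

\bibitem{SF} Z.~Svitkina and L.~Fleischer.
Submodular approximation: sampling-based algorithms and lower bounds.
\emph{SIAM J. Comput.} 40, 2011.

\bibitem{YLRB} C.~D. Yu, J.~Levitt, S.~Reiz, and G.~Biros.
Geometry-oblivious FMM for compressing dense SPD matrices.
In \emph{Proc. SC17}, 2017.

\end{thebibliography}

\end{document}
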